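\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\dA}{\mathrm{d}_A}
\newcommand{\tAB}{\tau_{A,B}}

\begin{document}

\title{On the growth of the number of switching points of time optimal controls for linear ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a controllable system $x'=Ax+Bu$ with controls in the Euclidean unit ball. Let $N(T)$ be the largest number of switching points of a time optimal control whose optimal time is at most $T$. We prove that $N(T)$ grows linearly if the sampled pair $(e^{\tau A},B)$ is uncontrollable for some $\tau>0$, and at most like a power of $\ln T$ otherwise. In the first case the slope is the reciprocal of the least such $\tau$, up to a polylogarithmic factor whose constants depend only on the dimension. In the second case we show that $N$ is bounded if the eigenvalues of $A$ on each vertical line have commensurable differences, or if Schanuel's conjecture is true.
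\end{abstract}

\noindent\textbf{Keywords.} Time optimal control, Switching points, Pathological sampling, Exponential polynomials

\vskip 5pt
\noindent\textbf{2020 AMS Subject Classifications.} 49J15, 93C15, 93C57, 30C15

\section{Introduction}

\textbf{Notation.} Put $\mathbb N\triangleq\{0,1,\ldots\}$, $\mathbb N^+\triangleq\mathbb N\setminus\{0\}$ and $\mathbb C^*\triangleq\mathbb C\setminus\{0\}$. A set $E$ has $\sharp E$ elements, and $\lceil s\rceil$ is the least integer not smaller than $s$. The Euclidean norm is $\|\cdot\|$, and $B_1(0)$ is its closed unit ball in $\mathbb R^m$. For a vector or a polynomial, $|\cdot|$ is the largest modulus of an entry or a coefficient. A \emph{progression} is a set $t_0+\tau\mathbb Z$ with $t_0\in\mathbb R$ and step $\tau>0$. We use the conventions $1/0=+\infty$ and $s/(+\infty)=0$.

\vskip 5pt
\noindent\textbf{Control problem.} Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. A control is a piecewise continuous, left continuous function $u:(0,+\infty)\to B_1(0)$. Let $x(\cdot;x_0,u)$ solve
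\begin{equation}
x'(t)=Ax(t)+Bu(t),\quad t\geq0;\qquad x(0)=x_0.
\end{equation}
For $x_0\neq0$, the time optimal control problem is
\begin{equation}
(\mathcal{TP})_{x_0}:\quad T^*_{x_0}\triangleq\inf\{t>0: x(t;x_0,u)=0\text{ for some control }u\}.
\end{equation}
Let $\mathcal A\triangleq\{x_0\ne0: T^*_{x_0}<+\infty\}$. We recall two results of Qin, Wang and Yu \cite{QWY}.
\begin{enumerate}
\item[($\mathbf a_1$)] For $x_0\in\mathcal A$ there is exactly one optimal control $u^*_{x_0}$ on $(0,T^*_{x_0})$. Its discontinuities in this interval are its \emph{switching points}, and they form a finite set $\mathbb S_{x_0}$. At each of them the control reverses its direction.
\item[($\mathbf a_2$)] Let $\dA\triangleq\min\{\pi/|\im\mu|:\mu\in\sigma(A)\}$. An open interval of length at most $\dA$ contains at most $\mathrm q_{A,B}-1$ switching points, for a certain integer $\mathrm q_{A,B}\leq n$.
\end{enumerate}

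\noindent\textbf{Assumption.} We always assume
\begin{itemize}
\item[$(\mathbf H)$] $\rank(B,AB,\ldots,A^{n-1}B)=n$.
\end{itemize}
This loses no generality. A trajectory which reaches $0$ lies in the controllable subspace, so a general system can be replaced by its restriction to that subspace.

\vskip 5pt
\noindent\textbf{Motivations.} Our subject is the following function.
\begin{definition}
For $T>0$, let $N(T)\triangleq\sup\{\sharp\mathbb S_{x_0}: x_0\in\mathcal A,\ T^*_{x_0}\leq T\}$.
\end{definition}
Adding up the estimate in ($\mathbf a_2$) over short intervals gives
\begin{equation}\label{old}
N(T)\leq(\mathrm q_{A,B}-1)(1+T/\dA).
\end{equation}
For a scalar control, oscillating modes do produce linear growth; see Dalin, Ovseevich and Margaliot \cite{DOM1,DOM2} for lower bounds in terms of mean motion. For a ball of higher dimension, a switch requires all components of a vector function to vanish at the same instant, and an optimal control can follow an oscillation by turning continuously. Both behaviours occur in the examples of \cite{QWY}. Local results, such as \cite{AB,QWY}, do not say which systems can keep switching. We therefore ask:

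\emph{For which pairs $(A,B)$ is the linear growth in \eqref{old} attained, and on what time scale? How fast can $N$ grow for the other pairs?}

The answer involves a notion from sampled-data control, which goes back to Kalman, Ho and Narendra \cite{KHN}.
\begin{definition}
A number $\tau>0$ is a pathological period if
\[
\rank(B,e^{\tau A}B,\ldots,e^{(n-1)\tau A}B)<n.
\]
The pair $(A,B)$ is resonant if it has a pathological period. The least one is denoted by $\tAB$, and $\tAB\triangleq+\infty$ for a non-resonant pair.
\end{definition}
This number is found by linear algebra (see Proposition \ref{basic}).
\begin{enumerate}
\item[($\mathbf b_1$)] A period $\tau$ is pathological if and only if, for some $\mu\in\sigma(A)$,
\begin{equation}\label{test}
B^\top\text{ is not injective on }\bigoplus_{\nu\in\mu+(2\pi i/\tau)\mathbb Z}\ker(A^\top-\nu I)\subset\mathbb C^n.
\end{equation}
\item[($\mathbf b_2$)] We always have $\tAB\geq\dA$. Equality holds if $\rank B=1$, as one sees by applying \eqref{test} to two conjugate eigenvalues. When $\rank B=2$, the ratio $\tAB/\dA$ can already be arbitrarily large or infinite (Subsection \ref{ex1}).
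\end{enumerate}

\noindent\textbf{Main results.} Our first theorem identifies $\tAB$ as the time scale of sustained switching.

\begin{theorem}\label{main}
For each $n$ there is a constant $C_n$ with the following property. If $(A,B)$ satisfies $(\mathbf H)$, then there is $K=K(A,B)\geq0$ such that, for all $T>0$,
\begin{equation}\label{est}
\left\lceil\frac{T}{\tAB}\right\rceil\leq N(T)\leq K+C_n\left(1+\frac{T}{\tAB}\right)\ln^{C_n}\left(3+\frac{\min\{T,\tAB\}}{\dA}\right).
\end{equation}
One can take $K=0$ if $A$ is diagonalizable over $\mathbb C$ and all its eigenvalues have the same real part, for instance if $A$ is skew-symmetric.
\end{theorem}

We comment on the statement and on its relation to earlier work.
\begin{enumerate}
\item[($\mathbf c_1$)] The lower bound is an equality for the oscillator $x''+x=u$, but not for every system. The constant $K$ cannot be bounded in terms of $n$ alone. See Subsection \ref{ex2} for both negative statements. We do not compute $C_n$ or $K$.
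\item[($\mathbf c_2$)] The upper bound is proved for all zeros of $B^\top e^{-tA^\top}z$, $z\ne0$, in a closed interval of length $T$. Hence the columns of the matrices $e^{tA}B$, $t\in E$, span $\mathbb R^n$ for \emph{every} $E\subset[0,T]$ with more elements than this bound. For a non-resonant pair, polylogarithmically many arbitrary instants thus suffice for impulse controllability, and dually for observability. The criteria in \cite{QW} and \cite{WLYGX} ask, respectively, for instants in a window shorter than $\dA$ and for a number of instants linear in $T$.
\item[($\mathbf c_3$)] The closest result on zeros is due to Yao \cite{Yao}: two fixed coprime exponential polynomials with linear phases have polylogarithmically many common zeros in a large disc. According to \cite{Yao}, Binyamini also noted this for exponential sums. That result does not give \eqref{est}, for two reasons. First, we need constants independent of both the coefficients and the exponents. Proposition \ref{count} obtains them by adding a theorem on atypical intersections to the scheme of \cite{Yao}, which combines point counting with Ax's theorem. Second, the components of $B^\top e^{-tA^\top}z$ can have an oscillating common factor, even for a non-resonant pair. Proposition \ref{factor} controls all such factors by $\tAB$.
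\end{enumerate}

Our second theorem answers the questions above.

\begin{theorem}\label{dich}
Suppose $(\mathbf H)$. Then $\rho_{A,B}\triangleq\lim_{T\to+\infty}N(T)/T$ exists, and exactly one of the following alternatives holds:
\begin{description}
\item[$(\mathbf A_1)$] The pair $(A,B)$ is resonant, and
\[
\frac1{\tAB}\leq\rho_{A,B}\leq\frac{C_n}{\tAB}\ln^{C_n}\left(3+\frac{\tAB}{\dA}\right);
\]
\item[$(\mathbf A_2)$] The pair $(A,B)$ is non-resonant, and $N(T)=O(\ln^{C_n}T)$ as $T\to+\infty$.
\end{description}
\end{theorem}

\begin{enumerate}
\item[($\mathbf d_1$)] Intermediate growth such as $\sqrt T$ is impossible. If $N$ exceeds the polylogarithmic bound, then arbitrarily long optimal controls switch at every point of a progression of fixed step.
\item[($\mathbf d_2$)] Section \ref{further} shows that $N$ is bounded in case $(\mathbf A_2)$, either under a commensurability condition on $\sigma(A)$ or under Schanuel's conjecture. We do not prove this for all non-resonant pairs unconditionally. We also leave open whether the logarithm in $(\mathbf A_1)$ is needed.
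\end{enumerate}

\noindent\textbf{Plan of the paper.} The two theorems are proved in Section \ref{proofs} and illustrated in Section \ref{examples}. Section \ref{further} treats boundedness. Section \ref{appendix} (Appendix) states the quoted results (Q1)--(Q6) and proves some elementary facts.

\section{Proofs of main results}\label{proofs}

\subsection{Proof of Theorem \ref{main}}

For $z\in\mathbb C^n$, put $f_z(t)\triangleq B^\top e^{-tA^\top}z$. Let
\[
\mathcal V\triangleq\{f_z:z\in\mathbb C^n\},\qquad \mathcal V_{\mathbb R}\triangleq\{f_z:z\in\mathbb R^n\}.
\]
Both spaces are invariant under differentiation and real translations. By $(\mathbf H)$, the map $z\mapsto f_z$ is injective. The following facts are proved in Subsection \ref{appbasic}.

\begin{proposition}\label{basic}
\begin{description}
\item[$(i)$] $N(T)$ is the largest number of zeros of odd order that a nonzero $f\in\mathcal V_{\mathbb R}$ can have in an open interval of length $T$.
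\item[$(ii)$] For $\tau>0$ the following are equivalent: $\tau$ is pathological; a nonzero $f\in\mathcal V_{\mathbb R}$ vanishes on $\tau\mathbb Z$; a nonzero $f\in\mathcal V$ vanishes on $t_0+\tau\mathbb N$ for some $t_0\in\mathbb C$; \eqref{test} holds for some $\mu$.
\item[$(iii)$] A resonant pair has a least pathological period, and it is at least $\dA$.
\end{description}
\end{proposition}

We shall write each $f\in\mathcal V$ as a vector of polynomials in $t$ and several exponentials. We then count separately the zeros of the greatest common divisor of its components and the zeros of the cofactor.

Let $\mathcal P_{d,D}$ be the space of complex polynomials of degree at most $D$ in $(t,y)=(t,y_1,\ldots,y_d)$. For $a\in\mathbb Z^d$ and $\lambda\in\mathbb C^d$, put
\[
y^a\triangleq\prod_jy_j^{a_j},\qquad a\cdot\lambda\triangleq\sum_ja_j\lambda_j,\qquad \gamma(t)\triangleq(t,e^{t\lambda}).
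\]
Exponentials and products of vectors are taken entrywise. We call $\lambda$ \emph{$L$-free} if $a\cdot\lambda\neq0$ for all $a\in\mathbb Z^d$ with $0<|a|\leq L$. If $\lambda$ is $D$-free, distinct monomials $y^a$ in $\mathcal P_{d,D}$ give distinct exponents $a\cdot\lambda$. In that case $P\circ\gamma\not\equiv0$ for every nonzero $P\in\mathcal P_{d,D}$.

A \emph{thin set of type $(d,D)$} is a subset $W$ of $\mathbb C\times(\mathbb C^*)^d$ which is the common zero set of some elements of $\mathcal P_{d,D}$ and has dimension at most $d-1$. For $d=0$ it is empty. A point $(t,y)\in W$ is \emph{degenerate} if $\{t\}\times y\mathbb T\subset W$ for a subtorus $\mathbb T$ of positive dimension. The other points of $W$ form the set $W^\circ$. For an integer matrix $U$ with rows $u_j$, let $y^U\triangleq(y^{u_j})_j$. The next lemma is a standard reduction; compare \cite[Lemmas 2.5 and 2.6]{Yao}.

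\begin{lemma}\label{deg}
Given $d,D\geq1$, there are $D'\in\mathbb N^+$ and a finite set $\mathcal U\subset\mathbb Z^{(d-1)\times d}$ of matrices of rank $d-1$ with the following property. For every thin set $W$ of type $(d,D)$ there are thin sets $W_U$ of type $(d-1,D')$ such that
\[
W\setminus W^\circ=\bigcup_{U\in\mathcal U}\{(t,y):(t,y^U)\in W_U\}.
\]
\end{lemma}

\begin{proof}
It is enough to consider the subtori $\mathbb T_v=\{(\theta^{v_1},\ldots,\theta^{v_d}):\theta\in\mathbb C^*\}$, with $v\in\mathbb Z^d$ primitive. A polynomial $\sum_ap_a(t)y^a$ vanishes on $\{t\}\times y\mathbb T_v$ if and only if $\sum_{a\cdot v=j}p_a(t)y^a=0$ for every $j$. This condition depends on $v$ only through the partition of $\{0,\ldots,D\}^d$ into level sets of $a\mapsto a\cdot v$. So finitely many $v$, chosen in terms of $d$ and $D$, suffice.

For each of them, make a monomial change of coordinates in which $\mathbb T_v$ is the last factor of $(\mathbb C^*)^d$. Write the first $d-1$ new coordinates as $y^U$. Expand the equations of $W$ in powers of the last coordinate, and let $W_U$ be the zero set of all the coefficients. After multiplication by monomials, these are polynomials of degree bounded in terms of $d$ and $D$. Since $W_U\times\mathbb C^*\subset W$, we have $\dim W_U\leq d-2$.
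\end{proof}

The following proposition will be applied to the cofactor.

\begin{proposition}\label{count}
For $d\in\mathbb N$ and $D\in\mathbb N^+$ there are $L(d,D)\geq D$ and $C=C(d,D)$ with the following property. Let $\lambda\in\mathbb C^d$ be $L(d,D)$-free, let $W$ be a thin set of type $(d,D)$, and put $Z\triangleq\{t\in\mathbb R:\gamma(t)\in W\}$. Then, for every $T>0$, the set $Z\cap[0,T]$ is covered by at most
\[
C\ln^C(3+T|\im\lambda|)
\]
subsets of $Z$, each of which is a point or a progression.
\end{proposition}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Let $d\geq1$. In this proof, ``bounded'' means bounded in terms of $d$ and $D$. Take $\mathcal U$ and $D'$ from Lemma \ref{deg}, and take the finite set $\Xi\subset\mathbb Z^{d+1}\setminus\{0\}$ given by (Q4) for the degree $D$. Choose $L(d,D)\geq D$ so large that
\begin{itemize}
\item $|b|\leq L(d,D)$ for all $b\in\Xi$;
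\item $U\lambda$ is $L(d-1,D')$-free whenever $U\in\mathcal U$ and $\lambda$ is $L(d,D)$-free.
\end{itemize}
The second requirement can be met because each $U^\top$ is injective.

We have $(e^{t\lambda})^U=e^{tU\lambda}$, and $|\im U\lambda|$ is at most a bounded multiple of $|\im\lambda|$. So Lemma \ref{deg} and the induction hypothesis give the required cover of the times at which $\gamma(t)$ is degenerate. The remaining times are treated in three steps.

\vskip 5pt
\noindent\emph{Step 1. We cover the times $t\in[0,T]$ with $\gamma(t)\in W^\circ$ by means of blocks.}

Let
\[
Y\triangleq\{(k,t)\in\mathbb R^d\times[0,T]:\ |t\im\lambda-2\pi k|\leq\pi,\ \ (t,e^{t\lambda-2\pi ik})\in W^\circ\}.
\]
Each of the times in question satisfies $(k,t)\in Y$ for some $k\in\mathbb Z^d$ with $|k|\leq R\triangleq3+T|\im\lambda|$.

By Lemma \ref{deg}, $W^\circ$ is defined by boundedly many polynomial conditions of bounded degree. Apart from polynomials, the definition of $Y$ uses only the sine and cosine on $[-\pi,\pi]$ and the real exponential on a compact interval. Hence $Y$ has bounded complexity in the sense of (Q2), whatever $\lambda$, $W$ and $T$ are.

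Some nonzero $P\in\mathcal P_{d,D}$ vanishes on $W$. For fixed $k$, the entire function $t\mapsto P(t,e^{t\lambda-2\pi ik})$ is nonzero, since $\lambda$ is $D$-free. So $Y$ has finite fibres over $\mathbb R^d$. By cell decomposition, $Y$ is the union of boundedly many graphs of continuous functions $\varphi:X\to[0,T]$, over cells $X\subset\mathbb R^d$ of bounded complexity. By (Q2), the integer points $k\in X$ with $|k|\leq R$ lie in at most $C\ln^CR$ blocks $\mathcal B\subset X$, with $C$ bounded. It remains to cover each set $\varphi(\mathcal B\cap\mathbb Z^d)$ by one point or one progression contained in $Z$.

\vskip 5pt
\noindent\emph{Step 2. We show that $\zeta(k)\triangleq\varphi(k)\lambda-2\pi ik$ is constant on each block $\mathcal B$.}

Suppose it is not. There is a dense open subanalytic subset of $\mathcal B$, with finitely many components, on which $\varphi$ is analytic and $\mathcal B$ is locally an analytic semialgebraic manifold. The map $\zeta$ is not locally constant on this subset. Otherwise it would take finitely many values on the connected set $\mathcal B$, and so be constant. Hence there is an analytic semialgebraic arc $s\mapsto k(s)\in\mathcal B$, defined near $s=0$, such that
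\[
t(s)\triangleq\varphi(k(s)),\qquad \zeta(s)\triangleq t(s)\lambda-2\pi ik(s),\qquad y(s)\triangleq e^{\zeta(s)}
\]
are analytic, $\zeta(s)$ is not constant, and $(t(s),y(s))\in W^\circ$. We regard these functions as germs at $0$ and take transcendence degrees over $\mathbb C$. As the arc is semialgebraic, $\trdeg\mathbb C(k)\leq1$.

The lattice $\Lambda\triangleq\{a\in\mathbb Z^d:a\cdot\zeta\text{ is constant}\}$ is saturated and has rank $d-h$ for some $h\geq1$. The equations $y^a=1$, $a\in\Lambda$, define a subtorus $\mathbb T$ of dimension $h$, and $y(s)\in y(0)\mathbb T$. Some $h$ components of $\zeta$ are linearly independent over $\mathbb Q$ modulo constants. So Ax's theorem (Q3) gives
\begin{equation}\label{ax}
\trdeg\mathbb C(k,t,y)\geq h+1.
\end{equation}
We claim that
\begin{equation}\label{alg}
\trdeg\mathbb C(k,t)\leq1.
\end{equation}
This is clear if $t$ is constant, so assume that it is not. For $c\in\mathbb C\setminus\{t(0)\}$, let $V_c$ be the Zariski closure of the germ $(t-c,y)$ in $(\mathbb C^*)^{d+1}$. It is irreducible, and \eqref{ax} gives
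\[
\dim V_c\geq h>(d-1)+(h+1)-(d+1).
\]
It lies in the coset $\mathbb C^*\times y(0)\mathbb T$, which has dimension $h+1$. It also lies in $W-(c,0)$, which has dimension at most $d-1$ and is defined in degree $D$. By (Q4), $(t-c)^{a_0}y^a$ is constant for some $(a_0,a)\in\Xi$.

Since $\Xi$ is finite, two different numbers $c,c'$ give the same $(a_0,a)$. Then $((t-c)/(t-c'))^{a_0}$ is constant, which forces $a_0=0$. Thus $a\in\Lambda$ and $0<|a|\leq L(d,D)$. It follows that $a\cdot\lambda\neq0$ and that $(a\cdot\lambda)t-2\pi i\,a\cdot k$ is constant. Therefore $t\in\mathbb C(k)$, and \eqref{alg} holds.

By \eqref{ax} and \eqref{alg}, $y$ has transcendence degree at least $h$ over $\mathbb C(k,t)$, and hence over $\mathbb C(t)$. So the Zariski closure of the germ $(t,y)$ is $\{t(0)\}\times y(0)\mathbb T$ if $t$ is constant, and $\mathbb C\times y(0)\mathbb T$ otherwise. This closure lies in $W$. In both cases $(t(0),y(0))$ is degenerate, a contradiction.

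\vskip 5pt
\noindent\emph{Step 3. We cover $E\triangleq\varphi(\mathcal B\cap\mathbb Z^d)$.}

Let $\xi$ be the constant value of $e^\zeta$ on $\mathcal B$. Then $E\subset Z$ and
\[
E\subset E'\triangleq\{t\in\mathbb R:e^{t\lambda}=\xi\}.
\]
Suppose that $E$ has at least two points. Since $\lambda\neq0$, the set $E'$ is then a progression. Moreover, $\varphi(\mathcal B)$ is a nontrivial interval and $\varphi(\mathcal B)\times\{\xi\}\subset W$. As $W$ is algebraic, $\mathbb C\times\{\xi\}\subset W$. Hence $E'\subset Z$.
\end{proof}

Let $\mu_1,\ldots,\mu_r$ be the distinct eigenvalues of $-A^\top$. A \emph{presentation} $(d,D,\lambda)$ consists of a $D$-free vector $\lambda\in\mathbb C^d$ together with a representation
\begin{equation}\label{pres}
\mu_j=\mu_0+a^{(j)}\cdot\lambda,\qquad a^{(j)}\in\mathbb N^d,\qquad t^{n-1}y^{a^{(j)}}\in\mathcal P_{d,D}\qquad(1\leq j\leq r),
\end{equation}
where $\mu_0\in\mathbb C$. A basis of the group generated by the $\mu_j$ gives a presentation, but its degree $D$ is not bounded in terms of $n$. We therefore use only the short integer relations among the eigenvalues. This device is familiar from the theory of sparse polynomials; see \cite{FGS}.

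\begin{lemma}\label{short}
There is a presentation with $d\leq n$ and with $\lambda$ being $L(d,D)$-free, such that $D\leq C$ and $|\im\lambda|\leq C/\dA$, where $C$ depends only on $n$.
\end{lemma}

\begin{proof}
Start with $d=r$, $D=n$ and $\lambda=(\mu_1,\ldots,\mu_r)$. Then \eqref{pres} holds and $|\im\lambda|=\pi/\dA$. If $\lambda$ is not $L(d,D)$-free, there is a primitive $b\in\mathbb Z^d$ with $|b|\leq L(d,D)$ and $b\cdot\lambda=0$. Take $U\in GL_d(\mathbb Z)$ with last row $b$, depending only on $b$. Then $U\lambda=(\lambda',0)$ with $\lambda'\in\mathbb C^{d-1}$.

The entries of $\lambda$ and $\lambda'$ are integer combinations of each other, with coefficients bounded in terms of $d$ and $D$. Rewrite \eqref{pres} in terms of $\lambda'$. Add one common vector to the new exponents to make them nonnegative, and adjust $\mu_0$. We obtain \eqref{pres} with $d-1$ in place of $d$, and with a new degree bounded in terms of $d$ and $D$. The procedure stops after at most $n$ steps, because for $d=0$ the freeness condition is empty.
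\end{proof}

Fix any presentation. Decomposing $z$ along the generalized eigenspaces of $-A^\top$, we write $f\in\mathcal V$ as $\sum_jp_j(t)e^{\mu_jt}$, with vector polynomials $p_j$ of degree less than $n$. \emph{Each summand belongs to $\mathcal V$.} Define
\begin{equation}\label{hat}
\widehat f(t,y)\triangleq\sum_jp_j(t)y^{a^{(j)}}\in\mathcal P_{d,D}^m,\qquad\text{so that}\qquad f(t)=e^{\mu_0t}\widehat f(\gamma(t)).
\end{equation}
For a scalar or vector polynomial $F$ and $s\in\mathbb R$, put $F_s(t,y)\triangleq F(t+s,e^{s\lambda}y)$. Then $F_s(\gamma(t))=F(\gamma(t+s))$, and the space $\{\widehat f:f\in\mathcal V\}$ is invariant under these shifts.

We call $F$ \emph{pure} if it does not depend on $t$ and $\re(a\cdot\lambda)$ is the same for all monomials $y^a$ occurring in $F$. The pure elements form a finite union of linear subspaces, hence a closed set. The next lemma says that most shifts of a polynomial are almost pure.

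\begin{lemma}\label{drift}
Fix a presentation, $m'\in\mathbb N^+$ and $\ell,\varepsilon>0$. There is $K_0$ such that, for every nonzero $F\in\mathcal P_{d,D}^{m'}$, the polynomial $F_s/|F_s|$ is within $\varepsilon$ of a pure element for all but at most $K_0$ points $s\in\ell\mathbb Z$.
\end{lemma}

\begin{proof}
Let $\delta>0$ be a lower bound for the nonzero numbers $|\re(a\cdot\lambda)|$ with $a\in\mathbb Z^d$, $|a|\leq D$. Choose $R\geq\max\{1,4D/\delta\}$ with $2^D/R+e^{-R}<\varepsilon$. List the nonzero terms $p_\iota(t)y^{a_\iota}$ of all components of $F$, and put
\[
\alpha_\iota\triangleq\re(a_\iota\cdot\lambda),\qquad \beta_\iota(s)\triangleq\ln|p_\iota(s)|+\alpha_\iota s.
\]
First remove from $\mathbb R$ the points within distance $R$ of a complex root of some $p_\iota$. For the remaining $s$, factoring $p_\iota$ shows that $|\beta_\iota'(s)-\alpha_\iota|\leq D/R$. It also shows that the nonconstant coefficients of $t\mapsto p_\iota(t+s)$ have modulus at most $2^D|p_\iota(s)|/R$.

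If $\alpha_\iota\neq\alpha_\kappa$, then $|(\beta_\iota-\beta_\kappa)'|\geq\delta/2$ on each remaining interval. So the inequality $|\beta_\iota-\beta_\kappa|\leq R$ holds there only on a subinterval of length at most $4R/\delta$. Remove these subintervals too. The number and the lengths of all removed intervals are bounded independently of $F$. Hence so is the number of points of $\ell\mathbb Z$ in them.

Suppose that $s$ has not been removed, and let $\kappa$ maximize $\beta_\kappa(s)$. Keep in $F_s$ only the terms $p_\iota(s)e^{sa_\iota\cdot\lambda}y^{a_\iota}$ with $\alpha_\iota=\alpha_\kappa$. The result is pure, and it differs from $F_s$ by at most $(2^D/R+e^{-R})e^{\beta_\kappa(s)}$. Since $|F_s|\geq e^{\beta_\kappa(s)}$, the lemma follows.
\end{proof}

We now connect common factors with resonance. The idea is that each edge of the Newton polytope of a pure common factor produces a pathological period. The multiplicativity of initial forms used here is classical and goes back to Ostrowski.

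\begin{proposition}\label{factor}
Fix a presentation. There are $M$, depending only on $d$ and $D$, and $K$, depending only on $(A,B)$ and the presentation, with the following property. If $f\in\mathcal V\setminus\{0\}$ and a polynomial $G$ divides every component of $\widehat f$, then
\[
\sharp\{t\in[0,T]:G(\gamma(t))=0\}\leq K+M\lceil T/\tAB\rceil\quad\text{for all }T>0.
\]
One can take $K=0$ if $A$ is diagonalizable and all its eigenvalues have the same real part.
\end{proposition}

\begin{proof}
Let $\mathcal G\subset\mathcal P_{d,D}$ be the set of all such divisors with $|G|=1$, as $f$ varies. It is invariant under $G\mapsto G_s/|G_s|$. It is also compact. Indeed, in a sequence of identities $\widehat{f_j}=G_jF_j$ we may scale $f_j$ so that $|F_j|=1$. A subsequence then converges to a nonzero product $GF$, which lies in the finite-dimensional space $\{\widehat f:f\in\mathcal V\}$.

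Let $\ell\triangleq\tAB$ in the resonant case and $\ell\triangleq1$ otherwise. For nonzero $G\in\mathcal P_{d,D}$, let $\mathfrak n(G)$ be the number of zeros of $G\circ\gamma$ in the disc $|t|\leq\ell$, counted with multiplicity. Put $J\triangleq\dim\mathcal P_{d,D}$ and $M\triangleq\lceil3J+8\pi DJ\rceil$. Let $M'\triangleq M$ in the resonant case and $M'\triangleq0$ otherwise.

\vskip 5pt
\noindent\emph{Step 1. We show that $\mathfrak n(G)\leq M'$ for every pure $G\in\mathcal G$.}

If $G$ is a monomial, then $\mathfrak n(G)=0$. Otherwise, let $[a,a']$ be an edge of its Newton polytope, the convex hull of its exponents. Write $a'-a=lb$ with $b\in\mathbb Z^d$ primitive and $1\leq l\leq D$. Since $G$ is pure and $\lambda$ is $D$-free,
\[
b\cdot\lambda=i\omega\quad\text{for some }\omega\in\mathbb R\setminus\{0\}.
\]
Choose $w\in\mathbb R^d$ such that $c\mapsto w\cdot c$ attains its maximum over the polytope exactly on this edge. For a nonzero scalar or vector polynomial $F$, let $\mathrm{in}_wF$ be the sum of its nonzero terms $p_c(t)y^c$ with the largest value of $w\cdot c$. If $\widehat f=GF$, then
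\[
\mathrm{in}_w\widehat f=\mathrm{in}_wG\cdot\mathrm{in}_wF,\qquad \mathrm{in}_wG=y^aP(y^b),
\]
where $P$ is a polynomial of degree $l$ with $P(0)\neq0$.

The polynomial $\mathrm{in}_w\widehat f$ is a nonzero subsum of \eqref{hat}. So it equals $\widehat g$ for some nonzero $g\in\mathcal V$. Choose $t_0\in\mathbb C$ with $P(e^{i\omega t_0})=0$. Then $g$ vanishes on $t_0+(2\pi/\omega)\mathbb Z$. By Proposition \ref{basic}, $2\pi/|\omega|$ is pathological. Thus the pair is resonant, and
\[
|(a'-a)\cdot\lambda|=l|\omega|\leq2\pi D/\tAB.
\]
Any two vertices of the polytope are joined by a path of at most $J$ edges. Hence any two exponents of the exponential sum $G\circ\gamma$ differ by at most $2\pi DJ/\tAB$. Dividing this sum by one of its terms and applying (Q1), we get $\mathfrak n(G)\leq M$.

\vskip 5pt
\noindent\emph{Step 2. We treat an arbitrary $G\in\mathcal G$.}

By Rouch\'e's theorem, $\mathfrak n$ is upper semicontinuous. So it is bounded on $\mathcal G$, and $\{G\in\mathcal G:\mathfrak n(G)\geq M'+1\}$ is compact. By Step 1, this set is empty or has positive distance from the pure elements. Lemma \ref{drift} now gives $K_0$ such that, for each $G\in\mathcal G$, we have $\mathfrak n(G_{j\ell})\leq M'$ for all but $K_0$ integers $j$.

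The function $G\circ\gamma$ has at most $\mathfrak n(G_{j\ell})$ zeros in $[j\ell,(j+1)\ell]$. Therefore it has at most
\[
K_0\max_{\mathcal G}\mathfrak n+M'\lceil T/\ell\rceil
\]
zeros in $[0,T]$. This is the asserted bound.

Finally, suppose that $A$ is diagonalizable and its eigenvalues have the same real part. Then each $\widehat f$ is independent of $t$ and homogeneous for the weight $a\mapsto\re(a\cdot\lambda)$. Its divisors have the same two properties. So all elements of $\mathcal G$ are pure, and there are no exceptional integers $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\tau\triangleq\tAB$. For the lower bound we may assume $\tau<+\infty$. By Proposition \ref{basic}, the space
\[
\mathcal K\triangleq\{f\in\mathcal V_{\mathbb R}:f=0\text{ on }\tau\mathbb Z\}
\]
is nonzero. For $j\in\mathbb Z$, let $\mathcal K_j\triangleq\{f\in\mathcal K:f'(j\tau)=0\}$. If $\mathcal K_j=\mathcal K$ for one $j$, then this holds for all $j$, by translation. In that case $\mathcal K$ is invariant under differentiation, so its elements vanish to infinite order at $0$. This is impossible.

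Thus the $\mathcal K_j$ are countably many proper subspaces, and some $f\in\mathcal K$ lies in none of them. Every point of $\tau\mathbb Z$ is a simple zero of $f$. A suitable open interval of length $T$ contains $\lceil T/\tau\rceil$ of these points. Proposition \ref{basic}$(i)$ gives the lower bound.

For the upper bound, take the presentation from Lemma \ref{short} and let $f\in\mathcal V\setminus\{0\}$. Write $\widehat f=GF$, where $G$ is a greatest common divisor of the components. The components of $F$ have no common factor, so their common zero set in $\mathbb C\times(\mathbb C^*)^d$ is thin of type $(d,D)$. The same is true for each $F_s$. Every zero of $f$ is a zero of $G\circ\gamma$ or of $F\circ\gamma$.

Put $S\triangleq\min\{T,\tau\}$ and cover $[0,T]$ by at most $1+T/\tau$ intervals $[s,s+S]$. Apply Proposition \ref{count} to each $F_s$ on $[0,S]$. A progression of zeros of $F_s\circ\gamma$ is a progression of zeros of $f(\cdot+s)$, so its step is pathological. It therefore meets $[0,S]$ in at most two points. Together with Proposition \ref{factor}, this gives
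\begin{equation}\label{allzeros}
\sharp\{t\in[0,T]:f(t)=0\}\leq K+M\lceil T/\tau\rceil+2C(1+T/\tau)\ln^C(3+S|\im\lambda|).
\end{equation}
By Lemma \ref{short}, $M$ and $C$ are bounded in terms of $n$, and $|\im\lambda|\leq C'/\dA$ with $C'$ depending only on $n$. Proposition \ref{basic}$(i)$ and translation invariance now yield \eqref{est}. The statement about $K=0$ comes from Proposition \ref{factor}.
\end{proof}

\subsection{Proof of Theorem \ref{dich}}

By Proposition \ref{basic}$(i)$, we have $N(T+S)\leq N(T)+N(S)+1$. So $N+1$ is subadditive and nondecreasing, and the limit $\rho_{A,B}$ exists by Fekete's lemma. If $\tAB<+\infty$, divide \eqref{est} by $T$ and let $T\to+\infty$ to obtain $(\mathbf A_1)$. If $\tAB=+\infty$, then \eqref{est} reads $N(T)\leq K+C_n\ln^{C_n}(3+T/\dA)$, which gives $(\mathbf A_2)$. \qed

\section{Examples}\label{examples}

\subsection{Examples on Theorem \ref{dich}}\label{ex1}

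Let $\omega_1,\ldots,\omega_p$ be distinct positive numbers. Take $n=2p$, $m=2$ and
\[
A\triangleq\mathrm{diag}(A_1,\ldots,A_p),\quad B^\top\triangleq(B_1,\ldots,B_p),\quad
A_j\triangleq\begin{pmatrix}0&\omega_j\\-\omega_j&0\end{pmatrix},\quad
B_j\triangleq\begin{pmatrix}1&0\\0&j\end{pmatrix}.
\]
The eigenvalues $\pm i\omega_j$ are simple, and $B^\top$ maps the eigenvectors of $A^\top$ to nonzero multiples of $(1,\pm ij)^\top$. Any two of these $2p$ vectors are independent, and any three are dependent. Hence $(\mathbf H)$ holds. By \eqref{test}, $\tau$ is pathological exactly when three of the numbers $\pm\omega_j$ are congruent modulo $2\pi/\tau$.

\vskip 5pt
\noindent\textbf{Example on $(\mathbf A_2)$.} Let the $\omega_j$ be linearly independent over $\mathbb Q$. A congruent triple would give three collinear points among the unit vectors $\pm e_j\in\mathbb R^p$, which is impossible. So the pair is non-resonant, and
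\[
\sharp\mathbb S_{x_0}\leq C_n\ln^{C_n}(3+T^*_{x_0}/\dA)\quad\text{for every }x_0\in\mathcal A,
\]
although all modes of the system are undamped oscillations.

\vskip 5pt
\noindent\textbf{Example on $(\mathbf A_1)$.} Let $p=2$, $\omega_1=1$ and $\omega_2=\omega\in(0,1)$, so that $\dA=\pi$. The differences within any triple generate the same group as $1+\omega$ and $1-\omega$. For $\omega=r/s$ in lowest terms, this gives
\[
\tAB=\frac{2\pi s}{\gcd(s+r,s-r)}\in\{\pi s,2\pi s\},\qquad
\frac1{2\pi s}\leq\rho_{A,B}\leq\frac{C_4\ln^{C_4}(3+2s)}{\pi s}.
\]
For irrational $\omega$ we have $\rho_{A,B}=0$. Thus the switching rate, as a function of $\omega$, is continuous at every irrational point and discontinuous at every rational point. The continuity relies on $C_4$ being independent of $\omega$.

\subsection{Two examples on the estimate \eqref{est}}\label{ex2}

Let $\omega$ be an irrational number in $(0,1)$, or let $\omega=i\varepsilon$ with $\varepsilon>0$. Define the real functions
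\[
g(t)\triangleq4\cos t+2\cos\omega t,\qquad h(t)\triangleq(\cos t,\ \sin t,\ \cos\omega t,\ \omega^{-1}\sin\omega t)^\top,\qquad f\triangleq gh.
\]
The function $h$ has no zeros, and $h(t)=\sum_{\nu=\pm1,\pm\omega}h_\nu e^{i\nu t}$, where the $h_\nu$ form a basis of $\mathbb C^4$. Hence $f(t)=\sum_\nu v_\nu e^{i\nu t}$ has nine terms. For $\alpha=\pm1$ and $\beta=\pm\omega$, they are
\[
v_{2\alpha}=2h_\alpha,\quad v_{2\beta}=h_\beta,\quad v_{\alpha+\beta}=h_\alpha+2h_\beta,\quad v_0=2h_1+2h_{-1}+h_\omega+h_{-\omega}.
\]
Identify the real span of $f$ and its derivatives with $\mathbb R^9$. Let $-A^\top$ be differentiation and $B^\top$ evaluation at $0$. Then $(\mathbf H)$ holds, $f\in\mathcal V_{\mathbb R}$, $\dA=\pi/2$, and $B^\top$ maps the eigenvectors to the $v_\nu$.

\vskip 5pt
\noindent\textbf{The constant $K$ depends on the system.} Take $\omega=i\varepsilon$. The eigenvalues which share a real part correspond to the sets $\{2,0,-2\}$, $\{\pm1+\omega\}$ and $\{\pm1-\omega\}$. In each set the $v_\nu$ are independent, so the pair is non-resonant. Since $\cosh1<2$, the number $g(j\pi)$ has sign $(-1)^j$ for $0\leq j\pi\leq1/\varepsilon$. Thus $N(1/\varepsilon)\geq1/(\pi\varepsilon)-1$. Comparing with \eqref{est}, we see that $K\to+\infty$ as $\varepsilon\to0$.

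\vskip 5pt
\noindent\textbf{The rate can exceed $1/\tAB$.} Take $\omega$ irrational. The nine frequencies form the grid $j(1+\omega)+l(1-\omega)$, with $j,l\in\{-1,0,1\}$. Frequencies which are congruent modulo $2\pi/\tau$ are collinear in this grid. Any two $v_\nu$ are independent, and so are the three on a line through the centre. The three on a side $\{2\alpha,\alpha+\beta,2\beta\}$ are dependent. Hence $\tAB=2\pi/(1+\omega)$. On the other hand, $g$ changes sign in every interval $(j\pi,(j+1)\pi)$. Therefore $\rho_{A,B}\geq1/\pi>1/\tAB$.

\section{Further information on non-resonant pairs}\label{further}

Schanuel's conjecture asserts that $\trdeg_{\mathbb Q}\mathbb Q(w_1,\ldots,w_k,e^{w_1},\ldots,e^{w_k})\geq k$ whenever $w_1,\ldots,w_k\in\mathbb C$ are linearly independent over $\mathbb Q$.

\begin{theorem}\label{bounded}
Let $(A,B)$ satisfy $(\mathbf H)$ and be non-resonant. Then $\sup_{x_0\in\mathcal A}\sharp\mathbb S_{x_0}<+\infty$ in each of the following cases:
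\begin{description}
\item[$(i)$] For every $\alpha\in\mathbb R$, the differences of the eigenvalues of $A$ with real part $\alpha$ are rational multiples of one number.
\item[$(ii)$] Schanuel's conjecture is true.
\end{description}
\end{theorem}

\begin{enumerate}
\item[($\mathbf e_1$)] Condition $(i)$ holds if no vertical line contains more than three distinct eigenvalues.
\item[($\mathbf e_2$)] Shapiro's conjecture says that two coprime exponential sums have finitely many common zeros. It is open. D'Aquino, Macintyre and Terzo \cite{DMT} derived it from Schanuel's conjecture. For polynomial coefficients, see \cite{Yao} and the work of D'Aquino and Eterovi\'c cited there. Case $(ii)$ needs a bound uniform in $f$. As in \cite{DMT}, we reduce to a multiplicative group of finite rank. We bound that rank by a predimension argument of the kind used by Zilber \cite{Zilber}.
\end{enumerate}

\begin{lemma}\label{sch}
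Assume Schanuel's conjecture. Let $\lambda_1,\ldots,\lambda_d$ be linearly independent over $\mathbb Q$, and let $W$ be thin of type $(d,D)$. Then $Z\triangleq\{t\in\mathbb R:\gamma(t)\in W\}$ is covered by points and progressions whose number is bounded in terms of $d$ and $D$. These progressions need not lie in $Z$.
\end{lemma}

\begin{proof}
By Lemma \ref{deg} and induction on $d$, it suffices to treat the times with $\gamma(t)\in W^\circ$. Define $W$ by at most $J\triangleq\dim\mathcal P_{d,D}$ equations. For a finite set $S\subset Z$, let $\mathbb K_S$ be the field generated over $\mathbb Q$ by their coefficients, by $\lambda$, and by the coordinates of $\gamma(s)$, $s\in S$. Put
\[
E_S\triangleq\mathrm{span}_{\mathbb Q}\{\lambda_js:s\in S,\ 1\leq j\leq d\},\qquad \delta(S)\triangleq\trdeg_{\mathbb Q}\mathbb K_S-\dim_{\mathbb Q}E_S.
\]
Schanuel's conjecture gives $\delta(S)\geq0$, while $\delta(\emptyset)\leq d+J^2$. Start from the empty set and add a point of $Z$ whenever this lowers $\delta$. We arrive at a set $S$ with $\sharp S\leq d+J^2$ and $\delta(S\cup\{t\})\geq\delta(S)$ for all $t\in Z$.

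Let $t\in Z$ and $\gamma(t)=(t,y)\in W^\circ$. With $h\triangleq\dim E_{S\cup\{t\}}-\dim E_S$, we get
\begin{equation}\label{predim}
h\leq\trdeg_{\mathbb K_S}\mathbb K_S(t,y)\leq\dim W\leq d-1.
\end{equation}
The saturated lattice $\Lambda\triangleq\{a\in\mathbb Z^d:(a\cdot\lambda)t\in E_S\}$ has rank $d-h\geq1$. Hence $t\in\mathbb K_S$. Let $\mathbb T$ be the subtorus of dimension $h$ defined by $\Lambda$. For $a\in\Lambda$, the number $y^a$ is algebraic over $\mathbb K_S$. So $y\mathbb T$ is defined over the algebraic closure of $\mathbb K_S$, and $y$ is a generic point of it by \eqref{predim}. It follows that $\{t\}\times y\mathbb T\subset W$. Since $(t,y)$ is not degenerate, $h=0$. Thus $y\in\Gamma^d$, where the group $\Gamma\triangleq\exp(E_S)$ has rank at most $d(d+J^2)$.

The closure of the projection of $W$ to $(\mathbb C^*)^d$ has dimension less than $d$, and it has bounded degree by B\'ezout's inequality. So it lies in the zero set of a nonzero polynomial $Q(y)$ of bounded degree. For a solution $y\in\Gamma^d$ of $Q(y)=0$, take a minimal vanishing subsum and divide it by one of its terms. By (Q5), we find $y^b=\xi$, where $(b,\xi)$ belongs to a set of boundedly many pairs with $b\in\mathbb Z^d\setminus\{0\}$. Each set $\{t\in\mathbb R:e^{t\,b\cdot\lambda}=\xi\}$ is empty, a point or a progression.
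\end{proof}

\begin{proof}[Proof of Theorem \ref{bounded}]
Take a presentation in which the entries of $\lambda$ form a basis of the group generated by the $\mu_j$. By Proposition \ref{basic}$(i)$, it suffices to bound the number of zeros in $[0,+\infty)$ of a nonzero $f\in\mathcal V_{\mathbb R}$, independently of $f$.

\emph{Case $(i)$.} The eigenvalues with real part $\alpha$ lie in one set $\mu+(2\pi i/\tau)\mathbb Z$. By non-resonance and \eqref{test}, $B^\top$ is injective on the sum $\mathcal E_\alpha$ of the corresponding eigenspaces of $A^\top$. Suppose that $\widehat{f_z}$ is pure and $z\neq0$. Each spectral component $z_j$ of $z$ then satisfies $f_{z_j}'=\mu_jf_{z_j}$, so $-A^\top z_j=\mu_jz_j$. Hence $z$ lies in some $\mathcal E_\alpha$, and $f_z$ has no zeros.

It follows that the compact set
\[
\{\widehat f:\ f\in\mathcal V,\ |\widehat f|=1,\ f\text{ has a zero in }[0,1]\}
\]
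contains no pure element. By Lemma \ref{drift}, the number of intervals $[j,j+1]$ containing a zero of $f$ is bounded independently of $f$. By \eqref{allzeros}, so is the number of zeros in each of them.

\emph{Case $(ii)$.} Write $\widehat f=GF$ as in the proof of Theorem \ref{main}. By Proposition \ref{factor}, $G\circ\gamma$ has at most $K$ zeros in $[0,+\infty)$. By Lemma \ref{sch}, the real zeros of $F\circ\gamma$ lie in boundedly many points and progressions. On such a progression $t_0+\tau\mathbb Z$, the sequence $j\mapsto\|f(t_0+j\tau)\|^2$ is a linear recurrence sequence of order at most $n^2$. Its zero set contains no infinite arithmetic progression, by Proposition \ref{basic}$(ii)$. By (Q6), the number of its zeros is bounded in terms of $n$.
\end{proof}

\section{Appendix}\label{appendix}

\subsection{Some quoted results}

\begin{description}
\item[(Q1)] (Tijdeman \cite{Tijdeman}.) A nonzero sum $\sum_{j=1}^Jc_je^{\nu_jt}$, with $c_j,\nu_j\in\mathbb C$, has at most $3(J-1)+4R\max_j|\nu_j|$ zeros, counted with multiplicity, in a closed disc of radius $R$.

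\item[(Q2)] (Binyamini, Novikov and Zak \cite[Theorem 2, Sections 2--3, and the proof of Corollary 1]{BNZ}.) The restricted sub-Pfaffian sets form an o-minimal structure of globally subanalytic sets. Each has a format and a degree, and \emph{bounded complexity} means that both are bounded.

Real algebraic sets of bounded degree and ambient dimension have bounded complexity, whatever their coefficients. So do the graphs of $\sin$ and $\cos$ on $[-\pi,\pi]$, and the graph of $\exp$ on a compact interval, whatever its length. Bounded complexity is preserved by boundedly many products, Boolean operations and projections. A set of bounded complexity is a union of boundedly many cells of bounded complexity.

A \emph{block} is a connected definable $C^1$ manifold contained in a connected semialgebraic $C^1$ manifold of the same dimension. For a definable $X\subset\mathbb R^d$ and $R\geq3$, the rational points of $X$ of height at most $R$ lie in at most $C\ln^CR$ blocks contained in $X$. Here $C$ depends only on the format and degree of $X$.

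\item[(Q3)] (Ax \cite[Theorem 3]{Ax}.) Let $h\geq1$, and let $\eta_1,\ldots,\eta_h$ be holomorphic germs in one variable which are linearly independent over $\mathbb Q$ modulo constants. Then $\trdeg_{\mathbb C}\mathbb C(\eta_1,\ldots,\eta_h,e^{\eta_1},\ldots,e^{\eta_h})\geq h+1$.

\item[(Q4)] (The ``weak CIT'' of Zilber \cite{Zilber} and Poizat \cite{Poizat}; for families see \cite[Theorem 4.6]{Kirby}.) For $k,D\in\mathbb N^+$ there is a finite set $\Xi\subset\mathbb Z^k\setminus\{0\}$ with the following property. Let $V\subset(\mathbb C^*)^k$ be defined by polynomials of degree at most $D$, and let $\Theta$ be a coset of a subtorus. If $V'\subset V\cap\Theta$ is an irreducible subvariety with $\dim V'>\dim V+\dim\Theta-k$, then $y^b$ is constant on $V'$ for some $b\in\Xi$.

\item[(Q5)] (Evertse, Schlickewei and Schmidt \cite[Theorem 1.1]{ESS}.) Let $c_1,\ldots,c_k\in\mathbb C^*$, and let $\Gamma'$ be a subgroup of $(\mathbb C^*)^k$ of finite rank $r$. The number of solutions $w\in\Gamma'$ of $\sum_jc_jw_j=1$ with no vanishing subsum is bounded in terms of $k$ and $r$.

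\item[(Q6)] (Schmidt \cite{Schmidt}.) The zero set of a complex linear recurrence sequence of order $k$ is a union of single numbers and infinite arithmetic progressions, whose total number is bounded in terms of $k$.
\end{description}

\subsection{Proof of Proposition \ref{basic}}\label{appbasic}

$(i)$ By \cite[Proposition 2.2]{QWY}, for each $x_0\in\mathcal A$ there is a nonzero $f\in\mathcal V_{\mathbb R}$ such that $u^*_{x_0}=f/\|f\|$ on $(0,T^*_{x_0})$, away from the zeros of $f$. Taylor's formula shows that the switching points are the zeros of odd order.

Conversely, let $f=f_z$ with $z\in\mathbb R^n\setminus\{0\}$, and let $T>0$. Let $u$ be the left continuous version of $f/\|f\|$ on $(0,T]$. It steers $x_0\triangleq-\int_0^Te^{-tA}Bu(t)\,dt$ to $0$ at time $T$. We have $-\langle x_0,z\rangle=\int_0^T\|f\|\,dt>0$, so $x_0\ne0$. If a control $v$ steers $x_0$ to $0$ at time $T'$, then
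\[
\int_0^T\|f\|\,dt=-\langle x_0,z\rangle=\int_0^{T'}\langle v,f\rangle\,dt\leq\int_0^{T'}\|f\|\,dt.
\]
Thus $T'\geq T$, so $T^*_{x_0}=T$ and $u$ is optimal. Translation invariance of $\mathcal V_{\mathbb R}$ completes the proof of $(i)$.

$(ii)$ The rank of a real matrix is the same over $\mathbb R$ and over $\mathbb C$. So $\tau$ is pathological if and only if $B^\top e^{j\tau A^\top}z=0$ for $0\leq j<n$ and some $z\neq0$, which may be taken real or complex. By the Cayley--Hamilton theorem and the invertibility of $e^{\tau A}$, vanishing for $n$ consecutive integers $j$ is equivalent to vanishing for all $j\in\mathbb Z$. Since $\mathcal V$ is invariant under complex translations, the first three conditions are equivalent.

By the Hautus test \cite[Section 3.3]{Sontag}, they hold exactly when $B^\top$ annihilates an eigenvector of $e^{\tau A^\top}$. For a nilpotent matrix $Q$ we have $\ker(e^{\tau Q}-I)=\ker Q$. Hence the eigenspaces of $e^{\tau A^\top}$ are the direct sums in \eqref{test}.

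$(iii)$ By $(\mathbf H)$, $B^\top$ is injective on each eigenspace of $A^\top$. So \eqref{test} requires two distinct eigenvalues $\mu,\nu$ with $\tau(\mu-\nu)\in2\pi i\mathbb Z$. They have the same real part, whence $|\mu-\nu|\leq2\pi/\dA$. The pathological periods therefore lie in finitely many sets $c\,\mathbb N^+$ with $c\geq\dA$. \qed

\end{document}
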